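# How long can nonparametrics beat parametrics when the model is right?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correct parametric model is expected to give better density estimates than kernel smoothing. Byholt and Hjort found that for the normal model this fails for up to about fifteen observations. We ask how long such a reversal can last.

We consider location families $f(x-\theta)$, where $f$ is known, unimodal and square integrable. The ordinary kernel estimator, with its best non-random bandwidth, is compared with the minimax plug-in estimator $f(x-\hat\theta)$ in terms of mean integrated squared error. If $\int f^6<\infty$, the plug-in estimator wins for all large $n$, and the sixth power cannot be replaced by any function of smaller order. If $\int(f-L)_+^2=o(1/\log L)$, it wins for infinitely many $n$. With $O$ in place of $o$ it can lose for every $n$. Its risk is never more than twice that of the kernel estimator, but the ratio can be arbitrarily close to 2 for all $n$ at once.

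For the shifted gamma family with known shape $\alpha\downarrow\frac12$, the lead changes at a sample size of exact order $2^{1/(2\alpha-1)}$. When $\alpha=0.51$, the normal kernel wins for all $n\le10^{14}$.

**Key words:** *crossover sample size; kernel estimators; location families; plug-in estimators; unbounded densities*

## 1. Introduction and summary

Knowing a density up to one parameter ought to be worth more than knowing nothing about it. Byholt and Hjort (1996) showed that the advantage may take some time to appear. For normal data, the kernel estimator with its best bandwidth has smaller mean integrated squared error (MISE) than the fitted normal density for $n\le14$ with the normal kernel, and for $n\le15$ with the Epanechnikov kernel. They expect similar reversals in other families. Must the parametric method always catch up, and how long can this take? We answer this for unimodal location families, letting the parametric side use the best possible estimator of its single parameter.

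Let $X_1,\ldots,X_n$ be independent with density $f_\theta(x)=f(x-\theta)$, where $\theta\in\mathbb R$. Throughout, $f$ is known, unimodal with mode 0, possibly unbounded, and has finite $R=R(f)$, where $R(q)=\|q\|^2=\int q^2$. The parametric benchmark is

$$P_n=\inf_{\hat\theta}\sup_\theta \mathrm E_\theta\|f_{\hat\theta}-f_\theta\|^2,\tag{1.1}$$

with randomised estimators allowed. Its competitor is

$$\tilde f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad N_n=\inf_{h>0}\mathrm{mise}_n(h),\tag{1.2}$$

where $K_h(u)=K(u/h)/h$ and $\mathrm{mise}_n(h)=\mathrm E_\theta\|\tilde f-f_\theta\|^2$. The kernel $K$ is a fixed, bounded, symmetric probability density with finite variance. The risk in (1.2) does not depend on $\theta$, so choosing the bandwidth requires no oracle. If $N_n<P_n$, the kernel estimator beats every plug-in estimator in maximal risk, and every translation-equivariant one at every $\theta$.

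The outcome is governed by the peak of $f$, which we measure by $V(L)=\int(f-L)_+^2$. There are two sharp thresholds.

* If $\int f^6<\infty$, then $P_n/N_n\to0$. If $x^6$ is replaced by any function of smaller order, one can have $\limsup P_n/N_n=2$ (Theorem 1).
* If $\liminf V(L)\log L=0$, then $P_n<N_n$ infinitely often. There is a decreasing $f$ with $V(L)=O(1/\log L)$ and $N_n<P_n$ for all $n\ge1$ (Theorem 2).

Theorem 3 explains the second threshold. For peaks like $x^{-1/2}\{\log(1/x)\}^{-(1+\beta)/2}$, the kernel estimator resolves $f$ down to distance about $1/n$ from the mode, and the plug-in estimator down to about $1/n^2$. But the plug-in estimator pays twice for the unresolved part, since it both misses the true spike and puts up a false one. The ratio $P_n/N_n$ then tends to $2^{1-\beta}$. The same mechanism produces enormous crossover points in the shifted gamma family (Theorem 4).

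Plug-in densities are known to be improvable by other model-based estimators; see Aitchison (1975) and, for our loss, Kubokawa, Marchand and Strawderman (2014). The latter find a risk ratio tending to 2 in normal models of growing dimension. Rates for estimating $\theta$ under power singularities are in Ibragimov and Has'minskii (1981, Ch. VI), and van Eeden (1985) treats kernel MISE for non-smooth densities. Hellinger bounds for translation families go back to Le Cam (1973); see also Baraud, Birgé and Sart (2017). Compton and Valiant (2025) attain the Hellinger modulus at level $(\log n)/n$ for every unimodal $f$. Together with Lemma 1 below, bounds of that order give the first threshold only for powers above 6, and the endpoint needs a separate argument. We have not found the comparisons in Theorems 1–4 in the literature.

Sections 2 and 3 give bounds for the parametric and the kernel estimator. Section 4 establishes the thresholds, Section 5 treats the gamma family, and Section 6 has some further comments.

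## 2. MISE for the best parametric estimator

*2.1. The loss and the peak.* The level sets $I_L=\{f>L\}$ are nested intervals, of lengths $\ell(L)\le R/L^2$. Put

$$D(u)=\tfrac12\|f-f_u\|^2,\qquad H(u)=\int(\sqrt f-\sqrt{f_u})^2,$$

$$Q(u)=\sup_{|A|=u}\int_Af,\qquad W(u)=\sup_{|A|=u}\int_Af^2.$$

The plug-in loss is $2D(\hat\theta-\theta)$, and $Q(u)\le(Ru)^{1/2}$. Integrating over level sets gives, for $u>0$,

$$H(u)\le\int|f-f_u|=2\int_0^\infty\min\{u,\ell(L)\}\,\mathrm dL=2Q(u).\tag{2.1}$$

**Lemma 1.** *The function $D$ is even, continuous, at most $R$, and nondecreasing on $[0,\infty)$. For positive $u,\delta,L$,*

1. $W(\delta)-2L(R\delta)^{1/2}\le V(L)\le W(R/L^2)$;
2. $D(u)\le W(u)$, *and* $D(u)\ge V(L)$ *if* $u\ge\ell(L)$;
3. $D(u)\le V(L)+4LH(u)$.

*Proof.* We have $R-D(u)=\iint|I_s\cap(I_t+u)|\,\mathrm ds\,\mathrm dt$, and the overlap of two nested intervals cannot grow as one is moved away. This gives monotonicity, a fact due to Hodges and Lehmann (1954). The other listed properties of $D$ are immediate.

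Part 1 follows from $f^2-2Lf\le(f-L)_+^2\le f^21_{I_L}$. For part 2, use $(x-y)^2\le|x^2-y^2|$ and the identity in (2.1) for the unimodal function $f^2$. For its second half, note that $x\mapsto(x-L)_+$ is a contraction and that $I_L$ and $I_L+u$ do not overlap.

Part 3 follows by integrating

$$(x-y)^2\le(x-L)_+^2+(y-L)_+^2+8L(\sqrt x-\sqrt y)^2,\qquad x\ge y\ge0.$$

This is clear if $y\ge L$ or $x\le L$. If $y<L<x$, then $(x-y)^2-(x-L)^2\le2(L-y)(x-y)$. The quotient $(L-y)(x-y)/(\sqrt x-\sqrt y)^2$ is nonincreasing in $x$, and equals $(\sqrt L+\sqrt y)^2\le4L$ at $x=L$. ∎

In particular, when $R=1$,

$$D(u)\ge V(u^{-1/2})\ge W(u/\lambda^2)-2/\lambda\qquad\text{for }\lambda\ge1.\tag{2.2}$$

*2.2. A lower bound for all plug-in estimators.* We bound the probability of landing within a given distance of $\theta$, a criterion studied by Abrams et al. (2025).

**Lemma 2.** *For all $n$ and $r>0$,*

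$$P_n\ge2\int_0^\infty\{1-Q(2s)\}^n\,\mathrm dD(s)\ge2D(r)\{1-nQ(2r)\}.$$

*Proof.* Take parameter values $\theta_1,\ldots,\theta_k$ spaced $2r$ apart, with joint densities $p_1,\ldots,p_k$. By (2.1), $\int(p_j-p_{j-1})_+\le\tau$, where $\tau=1-\{1-Q(2r)\}^n$. The events $|\hat\theta-\theta_j|<r$ are disjoint, so

$$\sum_j\Pr\nolimits_{\theta_j}\{|\hat\theta-\theta_j|<r\}\le\int\max_jp_j\le1+k\tau.$$

Integration over shifts of the grid gives

$$T^{-1}\int_0^T\Pr\nolimits_\theta\{|\hat\theta-\theta|\ge r\}\,\mathrm d\theta\ge(1-\tau-2r/T)_+.\tag{2.3}$$

Integrate this against $2\,\mathrm dD(r)$ and let $T\to\infty$. The second inequality follows by restricting the integral to $[0,r]$. ∎

If $f$ is decreasing and supported on $(0,\infty)$, then $Q$ is its distribution function. With $Z=\min_iX_i-\theta$, Lemma 2 and the estimator $\min_iX_i$ then give

$$2\,\mathrm ED(Z/2)\le P_n\le2\,\mathrm ED(Z).\tag{2.4}$$

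*2.3. A general upper bound.* The next lemma is a standard likelihood argument in the tradition of Le Cam (1973).

**Lemma 3.** *Suppose $\Pr_\theta\{|\tilde\theta-\theta|>u\}\le p$ for all $\theta$, and let $0<\delta\le u$. Let $\hat\theta$ maximise the likelihood over the points of $\delta\mathbb Z$ within $u$ of $\tilde\theta$. Then, for all $\theta$ and $s>0$,*

$$\Pr\nolimits_\theta\{H(\hat\theta-\theta)>2s+4Q(\delta)\}\le nQ(\delta)+p+(5u/\delta)e^{-ns/2}.$$

*Proof.* Let $\theta'$ be the grid point nearest $\theta$. By (2.1), $H(\hat\theta-\theta)\le2H(\hat\theta-\theta')+4Q(\delta)$, and sampling under $\theta'$ changes probabilities by at most $nQ(\delta)$. Under $\theta'$, except with probability $p$, the point $\theta'$ is a candidate and all candidates are among the at most $5u/\delta$ grid points within $2u$ of it. A point $t$ with $H(t-\theta')>s$ has likelihood at least that of $\theta'$ with probability at most $e^{-ns/2}$, by Markov's inequality for the square root of the likelihood ratio. ∎

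Take $\tilde\theta$ to be the sample median and $u\ge1$ with $\int_{-u}^uf\ge\frac34$, so that $p=e^{-n/8}$ will do. With $\delta=n^{-4}$ and $s=10(\log n)/n$, and since $H\le2$, we get $\mathrm E_\theta H(\hat\theta-\theta)\le C(\log n)/n$. Part 3 of Lemma 1 now gives

$$P_n\le2V(L)+CL(\log n)/n\qquad\text{for all }L>0,\ n\ge2,\tag{2.5}$$

where $C$ depends only on $f$.

*2.4. Removing the logarithm.* The logarithm in (2.5) comes from the number of grid points. To reduce that number, we first locate the peak by a small cluster of observations, in the spirit of Chernoff's (1964) mode estimator.

**Lemma 4.** *If $S=\int f^6$ is finite, then $P_n=o(n^{-4/5})$.*

*Proof.* By (2.5) we may assume that $f$ is unbounded. We use the bounds $f(x)\le(S/|x|)^{1/6}$, $\ell(L)\le S/L^6$ and $Q(\delta)\le S^{1/6}\delta^{5/6}$. Fix $\eta>0$, and let constants depend on $f$ and $\eta$. We first find, for each $t\ge\eta$, an estimator with

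$$\sup_\theta\Pr\nolimits_\theta\{D(\hat\theta-\theta)>tn^{-4/5}\}\le p_n(t),\tag{2.6}$$

where $p_n(t)\le Ct^{-2}$, and $p_n(t)\to0$ for fixed $t$.

If $tn^{-4/5}\ge R$, take $p_n(t)=0$. Otherwise choose $L$ with $V(L)=\frac12tn^{-4/5}$, and put

$$M=n^{1/5}/L,\qquad\kappa=n\int_{I_L}f,\qquad S_L=\int_{I_L}f^6.$$

From $V(L)\le\int_{I_L}f^2$ we get $t\le2S_LM^4$ and, by Hölder's inequality, $t\le2S_L^{1/5}\kappa^{4/5}$. Hence

$$M^{-8}+\kappa^{-8/5}\le CS_L^{2/5}t^{-2}.$$

For fixed $t$ we have $L\to\infty$ and $S_L\to0$. It is therefore enough to bound the probability in (2.6) by $C(M^{-8}+\kappa^{-8/5})$. In doing so we may assume that $M$ exceeds a large constant.

Call an observation crowded if at least 11 others lie within $\ell=\ell(L)\le SM^6n^{-6/5}$ of it. Let $\tilde\theta$ be the first crowded observation, or 0 if there is none. The number $B$ of observations in $\theta+I_L$ is binomial with mean $\kappa$, so the probability that none is crowded is at most

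$$\Pr\{B\le11\}\le2^{11}\,\mathrm E\,2^{-B}\le2^{11}e^{-\kappa/2}.$$

Put $u=M^{74}n^{-6/5}\ge2\ell$. The expected number of crowded observations farther than $u$ from $\theta$ is at most

$$n^{12}\int_{|x|>u}f(x)\{2\ell(2S/|x|)^{1/6}\}^{11}\,\mathrm dx\le Cn^{12}\ell^{11}/u\le CM^{-8}.$$

Now apply Lemma 3 with $\delta=M^{-10}n^{-6/5}$ and $s=\eta M/(32n)$. Here $nQ(\delta)\le CM^{-8}$, so $4Q(\delta)\le2s$. Outside an event of probability at most

$$CM^{-8}+2^{11}e^{-\kappa/2}+5M^{84}e^{-\eta M/64},$$

Lemma 1 gives $D(\hat\theta-\theta)\le V(L)+16Ls\le tn^{-4/5}$. This proves (2.6).

We combine these estimators by the method of Lepski (1990). Let $\hat\theta_j$ correspond to $t_j=4^j\eta$, for $j\ge0$, and put $\rho_j^2=2t_jn^{-4/5}$. Call $j$ accurate if $\|f_{\hat\theta_j}-f_\theta\|\le\rho_j$; all large $j$ are accurate. Let $J$ be the smallest $j$ such that $\|f_{\hat\theta_j}-f_{\hat\theta_i}\|\le\rho_j+\rho_i$ for all $i>j$. If all $i\ge j$ are accurate, then $J\le j$ and $\|f_{\hat\theta_J}-f_\theta\|\le3\rho_j$. Splitting according to the last inaccurate index,

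$$n^{4/5}P_n\le18\eta+72\sum_{j\ge0}t_jp_n(t_j).$$

The sum tends to zero by dominated convergence, and $\eta$ is arbitrary. ∎

## 3. MISE for the kernel estimator

*3.1. Exact formula and bounds.* Let $U,U'$ be independent with density $K$. The exact MISE formula, (3.5) in Byholt and Hjort (1996), can be written

$$\mathrm{mise}_n(h)=b(h)+n^{-1}\{R(K)/h-R(K_h*f)\},\tag{3.1}$$

where $0\le R(K_h*f)\le R$ and

$$b(h)=\|K_h*f-f\|^2=2\,\mathrm ED(hU)-\mathrm ED(h(U-U')).\tag{3.2}$$

Letting $h\to\infty$ shows that $N_n\le R$.

**Lemma 5.**

1. $N_n\ge V(L)$ *whenever* $R\{nV(L)+R\}\le L^2$.
2. $N_n\ge cn^{-4/5}$ *for some $c>0$ and all large $n$.*
3. *If $R=1$ and $\lambda\ge1$, then, with $C$ depending only on $K$,*
$$W(h/\lambda^2)-C/\lambda\le b(h)\le2W(\lambda h)-W(h/\lambda^3)+C/\lambda.$$

*Proof.* By Cauchy–Schwarz, $K_h*f\le L_h=\{R\,R(K)/h\}^{1/2}$ everywhere, so $b(h)\ge V(L_h)$. If $\mathrm{mise}_n(h)<V(L)$, then (3.1) gives $R(K)/h<nV(L)+R$. Under the condition of part 1 this implies $L_h\le L$ and $b(h)\ge V(L)$, a contradiction.

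Part 2 is classical. The characteristic function $k$ of $K$ satisfies $1-k(t)\ge c\min(t^2,1)$, and that of $f$ is bounded away from zero near the origin. Parseval's formula gives $b(h)\ge c'\min(h^4,1)$, which we insert in (3.1).

The lower bound in part 3 follows from $b(h)\ge V(L_h)$ and Lemma 1. For the upper bound, use (3.2) and (2.2) together with

$$\mathrm ED(hU)\le W(\lambda h)+\mathrm E|U|/\lambda,\qquad\mathrm ED(h(U-U'))\ge D(h/\lambda)-2R(K)/\lambda.$$

The last inequality holds because $U-U'$ has density at most $R(K)$. ∎

*3.2. The largest possible gain.* The following doubling argument is familiar from nearest neighbour estimation (Cover, 1968).

**Lemma 6.** *Every translation-equivariant density estimator has MISE at least $P_n/2$. In particular, $P_n\le2N_n$.*

*Proof.* Put $T=\theta-X_1$ and $Y=(X_i-X_1)_{i\ge2}$, whose joint law is known. An equivariant estimator has loss $\|G_Y-f_T\|^2$ for some function $G_Y$ determined by $Y$. Its risk is thus at least $\mathrm E\|f_T-\mathrm E(f_T\mid Y)\|^2$. Draw $T'$ afresh from the conditional law of $T$ given $Y$. The plug-in estimator with $\hat\theta=X_1+T'$ has risk $\mathrm E\|f_{T'}-f_T\|^2$, which is exactly twice this bound. ∎

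## 4. When the parametric estimator catches up

*4.1. Winning for all large n.*

**Theorem 1.** *(a) If $\int f^6<\infty$, then $P_n/N_n\to0$.*

*(b) Let $\Psi$ be nondecreasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(x)=o(x^6)$ as $x\to\infty$. There is a symmetric, unimodal, square integrable $f$ of compact support with $\int\Psi(f)<\infty$ and $\limsup P_n/N_n=2$.*

*Proof.* Part (a) combines Lemma 4 with part 2 of Lemma 5.

For (b) we stack spikes at widely separated scales, as in slow-rate constructions (Devroye, 1983). Let $s_0$ be a smooth symmetric unimodal density supported on $[-\frac12,\frac12]$. For $j\ge1$ put

$$s_j(x)=\frac{m_j}{w_j}s_0\Bigl(\frac x{w_j}\Bigr),\qquad m_j=\frac1{A_jn_j},\qquad w_j=A_j^{-3}n_j^{-6/5},$$

and set $m_0=w_0=1$. Write $e_j=R(s_j)$, so that $e_j=e_0A_jn_j^{-4/5}$ for $j\ge1$. Let $G_j=s_0+\cdots+s_j$.

Given $G_{j-1}$, let $L_j$ be its maximum. By smoothness there is a $B_j$ with $\|K_h*G_{j-1}-G_{j-1}\|^2\le B_jh^4$ for all $h$. Take $A_j=j(1+B_j)$, and then $n_j$ so large that

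$$m_j\le\tfrac12m_{j-1},\quad w_j\le\tfrac12w_{j-1},\quad e_j\le4^{-j}e_{j-1},\quad L_j\le n_j^{1/5},\quad w_j\Psi(\max G_j)\le2^{-j}.$$

The last requirement can be met because $\max G_j=O(n_j^{1/5})$ for fixed $A_j$. Let $f=c\sum_js_j$, where $c\in[\frac12,1]$ normalises. Then $f\in L^2$. Since $f=cG_j$ for $w_{j+1}<2|x|\le w_j$, we also have $\int\Psi(f)<\infty$.

Consider $n=n_j$ and $h=n^{-1/5}$, and let $j\to\infty$. The variance term in (3.1) is $o(e_j)$. So are $B_jh^4$, the quantity $(\sum_{i>j}\|s_i\|)^2$, and $\|K_h*s_j\|^2\le m_j^2R(K)/h$. Hence $N_n\le\{1+o(1)\}c^2e_j$.

On the other hand, $\ell(cL_j)\le w_j$, so

$$D(w_j)\ge V(cL_j)\ge c^2(e_j-2L_jm_j)=\{1-o(1)\}c^2e_j.$$

Also $nQ(2w_j)\le2n(w_jL_j+m_j)\to0$. Lemma 2 gives $P_n\ge\{2-o(1)\}c^2e_j$, and Lemma 6 completes the proof. ∎

*4.2. Losing for every n.* Rescaling $f$ multiplies $P_n$ and $N_n$ by the same factor, and does not affect the conditions on $V$ and $W$ below. In the remaining proofs of this section we may therefore take $R=1$. Use Lemma 2 with $r=(\lambda n)^{-2}$ together with (2.2), and Lemma 5 with $h=\lambda/n$. This gives, for all $n$ and $\lambda\ge1$,

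$$P_n\ge2W(\lambda^{-4}n^{-2})-C/\lambda,\qquad N_n\le2W(\lambda^2/n)-W(\lambda^{-2}/n)+C/\lambda,\tag{4.1}$$

where $C$ depends only on $K$.

**Theorem 2.** *(a) Let $\beta>0$. If $\liminf_{L\to\infty}V(L)(\log L)^\beta=0$, then $P_n<2^{1-\beta}N_n$ for infinitely many $n$. In particular, $P_n<N_n$ infinitely often if $\int f^2\log_+f<\infty$.*

*(b) There is a decreasing density on $(0,1)$ with $V(L)=O(1/\log L)$ and $N_n<P_n$ for every $n\ge1$.*

*(c) For each $\rho<2$ there is a decreasing square integrable density on $(0,1)$ with $\rho N_n<P_n$ for every $n\ge1$.*

*Proof of (a).* Suppose that $P_n\ge2^{1-\beta}N_n$ for all large $n$. By Theorem 1, $\int f^6=60\int_0^\infty L^3V(L)\,\mathrm dL$ is infinite, so $V(L)\ge L^{-5}$ for arbitrarily large $L$. For such an $L$ put

$$n=\lfloor(L^2-1)/V(L)\rfloor,\qquad L'=L^2/(\log L)^3.$$

Then $L^2/\{2V(L)\}\le n\le L^7$. Part 1 of Lemma 5 and (2.5) give

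$$2^{1-\beta}V(L)\le P_n\le2V(L')+CV(L)/(\log L)^2.$$

Hence

$$V(L')\ge2^{-\beta}V(L)\{1-C'/(\log L)^2\}.$$

For large $L$ this implies $V(L')\ge(L')^{-5}$, so the step can be repeated indefinitely.

The resulting levels $L_k=\exp(y_k)$ satisfy $y_{k+1}=2y_k-3\log y_k$. Since $y_k\le2^ky_0$, we get $2^{-k}y_k\ge y_0-3\log(2y_0)\ge y_0/2$ when $y_0$ is large. The product of the factors $1-C'/y_k^2$ is then positive, and $V(L_k)\ge c2^{-\beta k}$. For $L_k\le L<L_{k+1}$ it follows that $V(L)(\log L)^\beta\ge c(y_0/4)^\beta$, contrary to assumption. The last assertion holds because $V(L)\log L\le\int_{I_L}f^2\log f$ for $L>1$.

*Proof of (b) and (c).* For $z\ge0$ let

$$v(z)=\frac1{z+\sqrt{1+z}}\ \text{ in case (b)},\qquad v(z)=(1+z)^{-\beta}\ \text{ in case (c)},$$

where $\beta\in(0,1)$ satisfies $2^{1-\beta}>\rho$. Both functions decrease from 1 to 0, and

$$|v''/v'|\le4,\qquad|v'/v|\le2/(1+z),\qquad v\ge1/\{2(1+z)\}.\tag{4.2}$$

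For a large $A>4$ define

$$f(x)=\Bigl\{\frac{R\,|v'(A^{-1}\log(1/x))|}{Ax}\Bigr\}^{1/2},\qquad0<x<1,$$

with $R$ chosen to make $f$ a density. This $f$ is decreasing by (4.2), and $\int f^2=R$. Cauchy–Schwarz and $f(1-)\le1$ give $1\le R\le A/|v'(0)|\le A^2$. After rescaling to unit norm,

$$W(\delta)=v(A^{-1}\log_+(R/\delta)).$$

In case (b), Lemma 1 therefore gives $V(L)=O(1/\log L)$.

Given $n\ge1$, put $z=A^{-1}\log n$ and $\lambda=A(1+z)^2$. The three values of $W$ in (4.1) are values of $v$ at points within $6A^{-1}\log\lambda$ of $2z$, $z$ and $z$, respectively. For large $A$ this distance is at most $(1+z)/2$, for every $z$. By (4.2),

$$P_n\ge2v(2z)-\xi v(z),\qquad N_n\le(1+\xi)v(z),\qquad\xi=\frac{C\log\lambda}{A(1+z)},$$

with $C$ independent of $A$ and $n$. Note that $\sup_z\xi\sqrt{1+z}\to0$ as $A\to\infty$. In case (b),

$$\frac{2v(2z)}{v(z)}-1=\frac{2\sqrt{1+z}-\sqrt{1+2z}}{2z+\sqrt{1+2z}}\ge\frac1{6\sqrt{1+z}},$$

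and in case (c), $2v(2z)/v(z)\ge2^{1-\beta}$. So in each case one sufficiently large $A$ works for all $n$. ∎

The density in (b) behaves like a multiple of $x^{-1/2}/\log(1/x)$ near zero.

The lead can also change hands infinitely often. Take $\Psi(x)=x^6/\log(2+x)$ in Theorem 1(b). The resulting $f$ satisfies the condition of Theorem 2(a) for every $\beta$, so $P_n/N_n$ has lower limit 0 and upper limit 2.

*4.3. The limiting ratio.*

**Theorem 3.** *Suppose that $y\mapsto W(e^{-y})$ is regularly varying at infinity with index $-\beta\le0$. Then*

$$N_n\sim W(1/n),\qquad P_n\sim2W(1/n^2),\qquad P_n/N_n\to2^{1-\beta}.$$

*Moreover, $\mathrm{mise}_n(n^{-a})\sim a^{-\beta}N_n$ for $0<a<1$.*

*Proof.* Let $\lambda=(\log n)^{\beta+2}$. By regular variation, $(\log n)/\lambda=o(W(1/n))$, and $W(c\lambda^kn^{-a})\sim a^{-\beta}W(1/n)$ for fixed $k$ and fixed $a,c>0$. The bounds (4.1) are matched by

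$$P_n\le2W(\lambda^2/n^2)+C(\log n)/\lambda,\qquad N_n\ge V(\sqrt{n+1})\ge W(\lambda^{-2}/n)-3/\lambda.$$

These follow from Lemma 1, combined with (2.5) at $L=n/\lambda$ and with part 1 of Lemma 5. The last assertion follows from part 3 of Lemma 5, since the variance term is $O(n^{a-1})$. ∎

For example, let $f$ be decreasing on $(0,\infty)$ with $f(x)\sim cx^{-1/2}\{\log(1/x)\}^{-(1+\beta)/2}$ at zero, where $\beta>0$. The kernel estimator wins for all large $n$ if $\beta<1$, and loses if $\beta>1$. Even the textbook bandwidth $n^{-1/5}$ wins eventually if $\beta<\log_{10}2$.

## 5. Comparisons and illustrations for the gamma family

Now let $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ for $x>0$, with $\frac12<\alpha<1$, and write $\varepsilon=2\alpha-1$. With $\gamma$ denoting Euler's constant, put

$$\mu_K=2\,\mathrm E\log|U|-\mathrm E\log|U-U'|,\qquad c_K=\frac{\exp(-1-2\gamma-\mu_K)}{2R(K)}.$$

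The normal kernel has $c_K=2\sqrt\pi\,e^{-1-3\gamma/2}\approx0.549$, and the Epanechnikov kernel has $c_K=\frac53e^{-1/12-2\gamma}\approx0.483$.

**Theorem 4.** *Let $n_\alpha=c_K2^{1/\varepsilon}$. There is a $C$, depending only on $K$, such that for all small enough $\varepsilon$,*

$$N_n<P_n\ \text{ for all }n\le(\tfrac12-C\varepsilon)n_\alpha,\qquad P_n<N_n\ \text{ for all }n\ge(1+C\varepsilon)n_\alpha.$$

*5.1. Finite-sample bounds.* The characteristic function of $f$ has squared modulus $(1+t^2)^{-\alpha}$, and $0\le t^{-2\alpha}-(1+t^2)^{-\alpha}\le t^{-2}$ for $t>0$. Parseval's formula therefore gives

$$\omega u^\varepsilon-u/2\le D(u)\le\omega u^\varepsilon,\qquad\omega=\frac{\Gamma(1-\varepsilon)\cos(\pi\varepsilon/2)}{\pi\varepsilon}.\tag{5.1}$$

With $\mu=2\,\mathrm E|U|^\varepsilon-\mathrm E|U-U'|^\varepsilon$, we also have

$$\omega\mu h^\varepsilon-h\,\mathrm E|U|\le b(h)\le\omega\mu h^\varepsilon.\tag{5.2}$$

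The lower bound comes from (3.2) and (5.1). The upper bound comes from replacing $(1+t^2)^{-\alpha}$ by $|t|^{-2\alpha}$ in Parseval's formula for $b(h)$.

Put $a=\varepsilon/(1+\varepsilon)$ and define

$$\bar N_n=\min_h\Bigl\{\frac{R(K)}{nh}+\omega\mu h^\varepsilon\Bigr\}=(1+\varepsilon)\,\omega\mu\Bigl\{\frac{R(K)}{\varepsilon\omega\mu n}\Bigr\}^a,$$

$$\bar P_n=2\omega\,\Gamma(1+2a)\Bigl\{\frac{\Gamma(1+\alpha)}n\Bigr\}^{2a}.$$

The gamma distribution function satisfies $e^{-x}x^\alpha\le\Gamma(1+\alpha)Q(x)\le x^\alpha$, whence

$$0\le x^\varepsilon-\{\Gamma(1+\alpha)Q(x)\}^{2a}\le2ax^{1+\varepsilon}.$$

In (2.4), $Z$ is stochastically smaller than an exponential variable with mean $1/n$. Also, $Q(Z)$ is the minimum of $n$ uniforms, so

$$(n+1)^{-2a}\le\frac{\mathrm EQ(Z)^{2a}}{\Gamma(1+2a)}=\frac{\Gamma(n+1)}{\Gamma(n+1+2a)}\le n^{-2a}.$$

Since $a\omega$ is bounded, we obtain for every $n$

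$$N_n\le\bar N_n,\qquad2^{-\varepsilon}\bar P_{n+1}-1/(2n)\le P_n\le\bar P_n+C/n.\tag{5.3}$$

*5.2. Proof of Theorem 4.* As $\varepsilon\to0$ we have $\pi\varepsilon\omega=1+O(\varepsilon)$ and $\mu=1+\varepsilon\mu_K+O(\varepsilon^2)$. Also $R=\omega\{1+O(\varepsilon)\}$, since $D(1)\le R\le(1+1/\varepsilon)/\pi$.

Let $n_1=\lceil2^{1/(4\varepsilon)}\rceil$. Observations can be discarded, so for $n\le n_1$,

$$P_n\ge P_{n_1}=\sqrt2\,\omega\{1+O(\varepsilon)\}>R\ge N_n.$$

Now let $n\ge n_1$, so that $n^{-1/4}=O(\varepsilon^2)$. All estimates below are uniform in such $n$. For $h\le n^{-1/2}$, (3.1) and (5.2) give

$$\mathrm{mise}_n(h)\ge\bar N_n-n^{-1/2}\mathrm E|U|-R/n=\bar N_n\{1-O(\varepsilon^2)\}.$$

For larger $h$ we have $b(h)\ge(1-C\varepsilon)\omega n^{-\varepsilon/2}$. This follows from (5.2) if $h\le1$, and from $b(h)\ge R-2\sup K$ if $h>1$. The bound exceeds $\bar N_n=\{1+O(\varepsilon)\}\omega n^{-a}$, because $n^{a-\varepsilon/2}\ge2^{1/16}$. Thus $N_n=\bar N_n\{1+O(\varepsilon^2)\}$.

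By (5.3), $P_n$ lies between $2^{-\varepsilon}\bar P_n$ and $\bar P_n$, up to factors $1+O(\varepsilon^2)$. A Taylor expansion, using $\Gamma(\frac32)^2=\pi/4$, gives

$$\begin{aligned}\log(\bar P_n/\bar N_n)&=\log2-a\bigl[\log n+1+2\gamma+\mu_K+\log\{4R(K)\}\bigr]+O(\varepsilon^2)\\&=a\log(n_\alpha/n)+O(\varepsilon^2).\end{aligned}$$

Consequently

$$a\log\{n_\alpha/(2n)\}-O(\varepsilon^2)\le\log(P_n/N_n)\le a\log(n_\alpha/n)+O(\varepsilon^2),$$

which proves the theorem. ∎

*5.3. Two numerical cases.* The inequalities (5.3) need no asymptotics. For the normal kernel, $\mu=2^{\varepsilon/2}(2-2^{\varepsilon/2})\Gamma(\alpha)/\sqrt\pi$. The table shows the resulting bounds, with constants rounded in the safe direction.

| $\alpha$ | $\omega$ exceeds | $N_n$ is at most | $P_n+1/(2n)$ is at least | $N_n<P_n$ for all |
|---|---|---|---|---|
| 0.55 | 3.35 | $0.995\,\omega n^{-1/11}$ | $1.686\,\omega(n+1)^{-2/11}$ | $n\le300$ |
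| 0.51 | 16 | $0.999\,\omega n^{-1/51}$ | $1.92\,\omega(n+1)^{-2/51}$ | $n\le10^{14}$ |

## 6. Concluding comments

*6.1. Fitting a scale as well.* Inflating the scale can improve a plug-in density (Kubokawa et al., 2014). Under the condition of Theorem 3 it gains nothing to first order. Take $R=1$ and $L=n\log n$. The estimate $\sigma^{-1}f((x-t)/\sigma)$ has loss at least $(\sigma^{-1/2}-1)^2$, so only $\sigma$ close to 1 can be of use. For such $\sigma$ and $|t-\theta|\ge3/L^2$, the parts of the two densities above level $L$ do not overlap. By Lemma 1 and regular variation, the loss is then at least

$$V(L)+\sigma^{-1}V(\sigma L)\sim(1+\sigma^{-1})W(1/n^2).$$

By (2.3), the event $|t-\theta|\ge3/L^2$ has average probability tending to one, whichever estimator $t$ is used. The minimax risk is therefore still $\{2+o(1)\}W(1/n^2)$.

*6.2. Leaving the model.* The parametric handicap comes from having to report a member of the family. The best equivariant estimator, built from $\mathrm E(f_T\mid Y)$ in Lemma 6, is a mixture of members and never loses to the kernel estimator. Even so, Lemma 6 and Theorem 3 show that for $\beta=0$ the kernel estimator is asymptotically as good as any equivariant estimator that makes full use of $f$.

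*6.3. Scope.* The long reversals found here come from unbounded peaks, to which squared error gives great weight. We make no claim for $L^1$ or Hellinger loss, for data-driven bandwidths, or for shapes that are not unimodal. In Theorem 4, a factor of two remains between the two bounds on the crossover point.
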